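# Reputation without Learning: Sharp Payoff Bounds against Non-Bayesian Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reputation games in which the short-lived players do not use Bayes' rule. There is one pure commitment type, public signals have full support and identify actions, and beliefs follow a smooth rule that is increasing in the likelihood ratio. We ask when a patient long-lived player secures his commitment payoff in every equilibrium of every game. We give inequalities on the rule that are sufficient in their strict form and necessary in their weak form. They can hold even though the commitment type is, with high probability, never learned.

For the rule of Epstein, Noor and Sandroni, which multiplies the Bayesian revision by $\lambda$, the inequalities hold for every $\lambda>0$ admissible for the signals. The error term, however, changes at $\lambda=2$. Let $x=(1-\delta)\log(e/\mu_0)$, where $\delta$ is the discount factor and $\mu_0$ is the prior. For $\lambda<2$ the loss is $O(x)$. For $\lambda>2$ it is at most $(J\sqrt{1-2/\lambda}+o(1))\sqrt x$ as $\mu_0,x\to0$, with an explicit constant $J$, and equality holds in every equilibrium of an explicit class of games. With a second commitment type, even the limiting bound can fail.

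## I. Introduction

The standard explanation of reputation effects has two steps. A patient player can imitate a commitment type, and opponents who watch him do so come to expect the commitment action. The second step is a theorem about Bayesian learning, and it can fail for people who react too strongly to news. One might expect the value of reputation to disappear with it.

This question is left open by the stochastic control treatment of Dalkıran and Yüksel [1]. They observe that their first structural lemma covers opponents who underreact or overreact in the sense of Epstein, Noor and Sandroni [2]. All their payoff bounds assume Bayesian opponents. In this paper we determine how far that assumption can be relaxed when there is one commitment type, and what the relaxation costs.

### A. Related Literature

Fudenberg and Levine [3], [4] proved that a patient player secures his commitment payoff against short-lived opponents. Sorin [5] derived the result from merging, and Gossner [6] from relative entropy. For a pure and identified commitment action, Gossner's bound gives a loss of order $(1-\delta)\log(1/\mu_0)$. In [1, Section VI], a loss of order $1-\delta$ is obtained from a geometric estimate on the probability that the opponents fail to best respond to the commitment action. All these arguments evaluate the strategy of imitation and rely on learning. Pei [7] obtains a reputation bound by a different, equilibrium-based argument, for Bayesian opponents with short memories.

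For a single observer, [2] shows that underreaction preserves learning and that overreaction may destroy it. Bohren and Hauser [8] and Frick, Iijima and Ishii [9] analyze misspecified learning through the stability of extreme beliefs. We borrow from [9] the use of small powers of the odds as supermartingales. Strategic play against biased observers appears in [10]–[12], under analogical reasoning, non-Bayesian persuasion and misperceived time lags. We know of no earlier characterization of the updating rules that support the commitment payoff bound.

Our main tool, a deviation that may put negative weight on actions, is the linear programming dual of the enforceability problem of Fudenberg and Levine [13]. In games with complete information, square-root rates appear in Hörner and Takahashi [14], and the comparison of deviation gains with $\chi^2$-divergence is central in Sugaya and Wolitzky [15].

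**Contributions of the paper.** We assume full-support, full-rank monitoring and a smooth, increasing updating rule. In (i)–(iv) there is one pure commitment type.

(i) Apart from cases of equality, we characterize the rules under which the commitment payoff bound holds in all games.

(ii) We show that both the lower bound and the Stackelberg upper bound hold, in the patient limit, for every admissible rule of [2].

(iii) We show that an error of order $1-\delta$ survives for $\lambda<2$ and for no admissible $\lambda>2$. In the second case we find the worst-case loss, with its exact constant for small priors.

(iv) We exhibit a game in which the payoff bound holds, although in every equilibrium the commitment type is distrusted infinitely often with high probability.

(v) We show that the lower bound can fail once a second commitment type is added.

Section II presents the model and an example. Section III introduces signed deviations. Section IV gives the characterization, Section V the exact loss, and Section VI the results (iv) and (v). The longer proofs are in the Appendix.

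## II. The Model

A long-lived Player 1 faces a sequence of short-lived Player 2s, with the timing of [1].

**The stage game.** Player 1 chooses $a\in\mathbb A^1$, and a public signal $s\in\mathbb S$ is drawn from $\rho_a$. Player 2 sees $s$ and all earlier public signals, and chooses $b\in\mathbb A^2$. Player 1 may then receive a private signal about $(a,b)$. The payoffs are $u^1(a,b)$ and $u^2(a,b)$. All sets are finite, and $|\mathbb A^1|\ge2$.

**Assumption II.1.** The distributions $\rho_a$ have full support and are linearly independent.

Put $\kappa=\min_{a,a',s}\rho_a(s)/\rho_{a'}(s)$. We identify actions with point masses. For $\gamma\in\mathbb R^{\mathbb A^1}$ and a response $\beta:\mathbb S\to\Delta(\mathbb A^2)$, write
$$\rho_\gamma=\sum_a\gamma(a)\rho_a,\qquad E_\gamma\xi=\sum_s\rho_\gamma(s)\xi(s),\qquad U(\gamma,\beta)=\sum_{a,s}\gamma(a)\rho_a(s)u^1(a,\beta(s)).$$

**The information structure.** With probability $\mu_0\in(0,1)$, Player 1 is a commitment type who always plays $m\in\mathbb A^1$. Otherwise he is the normal type and maximizes the expectation of $(1-\delta)\sum_t\delta^tu^1(a_t,b_t)$. His strategy may use his private history. Let $\alpha_t$ be the distribution of $a_t$ given the normal type and the public history $h_t=(s_0,\dots,s_{t-1})$.

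**The updating rule.** The belief $\mu_t$ in the commitment type has log-odds $\ell_t=\log\frac{\mu_t}{1-\mu_t}$, which evolve by
$$\ell_{t+1}=\ell_t+f\big(\mu_t,\Lambda_{\alpha_t}(s_t)\big),\qquad \Lambda_\alpha=\rho_m/\rho_\alpha. \tag{1}$$

**Assumption II.2.** The function $f$ is $C^3$ on $[0,1]\times[\kappa,1/\kappa]$, with $f(\mu,1)=0$ and $f_\Lambda>0$.

Both assumptions are in force throughout. We write $M=\max|f|$.

After seeing $s_t=s$, Player 2 best responds to the following belief about the current action:
$$\nu=\mu_{t+1}m+(1-\mu_{t+1})\alpha_t^{s},\qquad \alpha^s(a)=\alpha(a)\rho_a(s)/\rho_\alpha(s). \tag{2}$$
A pair $(\alpha,\beta)$ is *consistent at* $\ell$ if every $\beta(s)$ is a best reply to the belief given by (1) and (2). An *equilibrium* is a profile in which play is consistent at every public history and the normal type's strategy is optimal.

Bayes' rule is $f=\log\Lambda$, and Grether's rule [16] without base-rate neglect is a positive multiple of it. The rule of [2], which we call the *$\lambda$-rule*, is
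$$\mu_{t+1}=\mu_t+\lambda\big(\mu_{t+1}^{\rm Bayes}-\mu_t\big), \tag{3}$$
where $\mu_{t+1}^{\rm Bayes}$ is the Bayesian update of $\mu_t$. It underreacts if $\lambda<1$ and overreacts if $\lambda>1$. In the form (1),
$$f(\mu,\Lambda)=\log\frac{1+(\lambda+(1-\lambda)\mu)(\Lambda-1)}{1+(1-\lambda)\mu(\Lambda-1)}. \tag{4}$$
We call $\lambda>0$ *admissible* if $\lambda(1-\kappa)<1$. The numerator and denominator in (4) are then positive, as one checks at $\mu=0$ and $\mu=1$, and Assumption II.2 holds. Large values of $\lambda$ therefore require noisy signals.

Let $BR(m)$ be the set of Player 2's best replies to $m$. We write $w$ for an equilibrium payoff of the normal type, and put
$$v=\min_{b\in BR(m)}u^1(m,b),\qquad x=(1-\delta)\log(e/\mu_0).$$
Unless stated otherwise, constants do not depend on $\delta$, $\mu_0$ or the equilibrium.

### A. Motivating Example: A Consultant with Overreacting Supervisors

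Consider the second example of [1]. A consultant exerts high or low effort, and a supervisor recommends a bonus or not:

| | $B$ | $N$ |
|---|---|---|
| $H$ | $1,\ 1$ | $-1,\ -1$ |
| $L$ | $2,\ -2$ | $0,\ 0$ |

The signals are $+$ and $-$, with $\rho_H(+)=\rho_L(-)=p>1/2$. Here $m=H$ and $v=1$.

Let the supervisors use the $\lambda$-rule, and put $q=\rho_\alpha(+)$. When an honest consultant has a poor reputation, his log-odds have drift approximately
$$E_Hf(0,\Lambda_\alpha)=(p-q)^2\left[\frac{\lambda}{q(1-q)}-\frac{\lambda^2}{2}\Big(\frac p{q^2}+\frac{1-p}{(1-q)^2}\Big)+O(p-q)\right].$$
As $p\downarrow1/2$, the bracket tends to $2\lambda(2-\lambda)$, uniformly in $\alpha$. Hence, for $\lambda>2$ and $p$ close to $1/2$, $\lambda$ is admissible and
$$E_mf(0,\Lambda_\alpha)<0\qquad\text{for all }\alpha\ne m. \tag{5}$$
Honest work thus makes a poor reputation worse on average. We will nevertheless show that every equilibrium payoff is
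$$w=1-(1+o(1))\frac{\sqrt{p(1-p)}}{2p-1}\sqrt{\Big(1-\frac2\lambda\Big)x}\qquad(\mu_0\to0,\ x\to0). \tag{6}$$

To see why $w$ should be close to $1$, suppose that the consultant is willing to shirk. His continuation payoff after $+$ can then exceed that after $-$ by only $O(1-\delta)$. So he is almost as well off as if he were sure to produce a good signal. Repeating this comparison ties his payoff to what follows a long run of good signals, however unlikely that run is.

## III. Signed Deviations and Equilibrium Behavior

A *signed action* is a vector $\gamma\in\mathbb R^{\mathbb A^1}$ such that $\rho_\gamma$ is a probability distribution. Its coordinates sum to one but may be negative. By Assumption II.1, the set $\Gamma$ of signed actions is a compact polytope whose relative interior contains $\Delta(\mathbb A^1)$. For a mixed action $\alpha$, let
$$\Gamma^+(\alpha)=\{\gamma\in\Gamma:\gamma(a)\ge0\text{ whenever }\alpha(a)=0\},$$
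and define $\Gamma^-(\alpha)$ in the same way with $\gamma(a)\le0$.

Given the strategies of the Player 2s, let $w(h)$ be the normal type's optimal payoff from the public history $h$.

**Lemma III.1.** *An equilibrium exists. If $(\alpha,\beta)$ is played at $h$ in an equilibrium, then*
$$w(h)\ge(1-\delta)U(\gamma,\beta)+\delta E_\gamma w(hs)\qquad\text{for all }\gamma\in\Gamma^+(\alpha),$$
*and the reverse inequality holds for all $\gamma\in\Gamma^-(\alpha)$.*

**Proof.** Put $Q(h,a)=(1-\delta)U(a,\beta(h))+\delta E_aw(hs)$, so that $w(h)=\max_aQ(h,a)$. By telescoping, any strategy, private or public, yields
$$w(\emptyset)-\sum_t\delta^t\,\mathbb E[w(h_t)-Q(h_t,a_t)].$$
Every public history has positive probability. A strategy is therefore optimal if and only if each $\alpha(h)$ is supported on the maximizers of $Q(h,\cdot)$. In the sum $\sum_a\gamma(a)[w(h)-Q(h,a)]$, the brackets then vanish on the support of $\alpha$ and are nonnegative elsewhere. This gives both inequalities.

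For existence, give the compact convex set of public profiles the product topology. Both $\ell(h)$ and $Q(h,a)$ are continuous in the profile. Assign to each profile those profiles that, at every history, mix over the maximizers of its $Q(h,\cdot)$ and over the best replies to its beliefs (2). This correspondence has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is an equilibrium. ∎

The lemma yields a comparison principle in the belief, although equilibria need not be Markov. Given $\ell$ and $\alpha$, write $\Delta F(s)=F(\ell+f(\mu,\Lambda_\alpha(s)))-F(\ell)$. Put $\varepsilon=(1-\delta)/\delta$.

**Lemma III.2.** *Let $F:\mathbb R\to\mathbb R$ be bounded above. Suppose that for every $\ell$ and every pair $(\alpha,\beta)$ consistent at $\ell$, some $\gamma\in\Gamma^+(\alpha)$ satisfies*
$$F(\ell)\le U(\gamma,\beta)+\varepsilon^{-1}E_\gamma\Delta F. \tag{7}$$
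*Then $w(h)\ge F(\ell(h))$ at every history of every equilibrium. If instead $F$ is bounded below and the reverse of (7) always holds for some $\gamma\in\Gamma^-(\alpha)$, then $w(h)\le F(\ell(h))$.*

**Proof.** Inequality (7) says that $F(\ell(h))\le(1-\delta)U(\gamma,\beta)+\delta E_\gamma F(\ell(hs))$. Subtract the inequality of Lemma III.1. Since $\rho_\gamma$ is a probability distribution, the finite number $d=\sup_h[F(\ell(h))-w(h)]$ satisfies $d\le\delta d$. Hence $d\le0$. The second claim is symmetric. ∎

## IV. Payoff Bounds for the Arbitrarily Patient Long-lived Player

For a mixed action $\alpha\neq m$, define
$$D_0(\alpha)=\max_{\gamma\in\Gamma^+(\alpha)}E_\gamma f(0,\Lambda_\alpha),\qquad D_1(\alpha)=E_mf(1,\Lambda_\alpha).$$
Thus $D_1$ is the drift of an excellent reputation under the commitment action. In contrast, $D_0$ is the drift of a poor reputation under the most favorable *signed* action. The drift for $\alpha$ near $m$ is governed by
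$$k(\mu)=-\frac{2f_\Lambda(\mu,1)+f_{\Lambda\Lambda}(\mu,1)}{f_\Lambda(\mu,1)^2}.$$
By (9) in the Appendix, if $k(\mu)\neq0$, then $E_mf(\mu,\Lambda_\alpha)$ has the sign of $-k(\mu)$ for such $\alpha$.

**Assumption IV.1.** $D_0(\alpha)>0$ and $D_1(\alpha)>0$ for all $\alpha\ne m$, and $k(1)<0$.

**Theorem IV.1.** *Under Assumption IV.1, every stage game has a constant $C$ such that $w\ge v-C\sqrt x$ for all $\delta$, all $\mu_0$ and all equilibria.*

**Proof.** See the Appendix.

Only cases of equality separate Assumption IV.1 from a necessary condition.

**Theorem IV.2.** *Suppose that $D_0(\alpha)<0$ or $D_1(\alpha)<0$ for some $\alpha$, or that $k(1)>0$. Then there are a stage game with the given $\rho$ and $m$, a prior, and $d>0$ such that, for all $\delta$ close to $1$, some equilibrium has $w\le v-d$.*

**Proof.** See the Appendix. In the games constructed there, Player 2 has several best replies to $m$.

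**Remark IV.1.** With two signals, $D_0>0$ for every rule. Indeed, the ray from $\alpha$ through $m$ reaches an element of $\Gamma^+(\alpha)$ that produces the good signal for sure. It then suffices that honest play reinforces an excellent reputation, whatever the bias at low beliefs. With three signals the condition has force. If there are two actions, and two bad signals with different likelihood ratios, no signed action avoids both bad signals. A rule that weighs bad news heavily enough then has $D_0<0$.

Signed actions fit the $\lambda$-rule exactly. Set
$$\gamma^m=m+(\lambda-1)(1-\mu)(m-\alpha),\qquad \gamma^n=\alpha+(\lambda-1)\mu(\alpha-m).$$
The numerator and denominator of (4) are $\rho_{\gamma^m}/\rho_\alpha$ and $\rho_{\gamma^n}/\rho_\alpha$. Hence
$$f(\mu,\Lambda_\alpha)=\log(\rho_{\gamma^m}/\rho_{\gamma^n}),\qquad \gamma^m-\gamma^n=\lambda(m-\alpha). \tag{8}$$
An overreacting observer thus behaves as a Bayesian who exaggerates both types. Moreover, $\gamma^m\in\Gamma^+(\alpha)$, and $\gamma^n\in\Gamma^-(\alpha)$ when $\lambda\ge1$.

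Let $v^S=\max_{\alpha,\,b\in BR(\alpha)}u^1(\alpha,b)$ be the upper bound in [1, Theorem IV.2].

**Theorem IV.3.** *For every admissible $\lambda$, the $\lambda$-rule satisfies Assumption IV.1 and has $k(0)=1-2/\lambda$. In every equilibrium,*
$$v-C\sqrt x\le w\le v^S+C\sqrt{\varepsilon\log\tfrac1{1-\mu_0}}.$$

**Proof.** See the Appendix.

## V. The Exact Cost of Overreaction

We now determine the size of the error. On vectors whose coordinates sum to zero, define the inner product
$$\langle y,z\rangle=\sum_s\rho_y(s)\rho_z(s)/\rho_m(s).$$
Then $\|\alpha-m\|^2$ is the $\chi^2$-divergence of $\rho_\alpha$ from $\rho_m$. The largest gain from cheating per unit of detectability is
$$J=\max_{\alpha\ne m}\ \max_{\beta:\mathbb S\to BR(m)}\frac{[U(\alpha,\beta)-U(m,\beta)]^+}{\|\alpha-m\|}.$$
Put $K=k(0)$. In this section, $o(1)$ refers to the joint limit $\mu_0\to0$, $x\to0$, and is uniform over equilibria.

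**Theorem V.1.** *Suppose that Assumption IV.1 holds. If $K<0$, then $w\ge v-Cx$ in every equilibrium. If $K\ge0$, then*
$$w\ge v-\big(J\sqrt K+o(1)\big)\sqrt x.$$

**Proof.** See the Appendix.

For the $\lambda$-rule with $\lambda<2$, the bound thus has the same order as under Bayes' rule. For $\lambda>2$, neither the exponent nor the constant can be improved. We show this in games where Player 1 needs to be trusted and is tempted to cheat.

**Assumption V.1.**

(i) $BR(m)=\{b^*\}$, and $u^1(a,b^*)>v$ for some $a$.

(ii) $u^1(a,b)<v$ for all $a$ and all $b\ne b^*$.

(iii) If $\alpha\ne m$ and $b^*$ is a best reply to $\alpha^s$ for some $s$, then $\alpha(m)>0$ and $E_mf(0,\Lambda_\alpha)<0$.

**Theorem V.2.** *Consider the $\lambda$-rule with an admissible $\lambda>2$. Under Assumption V.1, every equilibrium satisfies*
$$w=v-\Big(J\sqrt{1-2/\lambda}+o(1)\Big)\sqrt x.$$
*In particular, for each sufficiently small fixed prior, $v-w$ is of exact order $\sqrt{1-\delta}$ as $\delta\to1$.*

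**Proof.** See the Appendix.

Such games exist for every monitoring structure and every admissible $\lambda>2$. Take $\mathbb A^2=\{b^*,b_0\}$ and any $u^1$ satisfying (i) and (ii). Set $u^2(a,b^*)=1_{\{a=m\}}-\tau$ and $u^2(a,b_0)=0$. For $\tau<1$ close to $1$, condition (iii) concerns only $\alpha$ near $m$, where it holds because $K>0$.

The consultant's game satisfies Assumption V.1 whenever (5) holds. There $J=\sqrt{p(1-p)}/(2p-1)$, which proves (6).

## VI. Failure of Learning and a Second Commitment Type

The geometric estimate of [1, Theorem VI.1] has no general counterpart for $\lambda>2$. The probabilities that it bounds need not even be summable.

**Theorem VI.1.** *In the setting of Theorem V.2, suppose that (5) holds. There are $C,j>0$ and $\delta_0<1$ with the following property. For every $\delta>\delta_0$ and every equilibrium, conditional on the commitment type, with probability at least $1-C\mu_0^{\,j}$ the belief stays below $1/2$ forever and $b_t\ne b^*$ infinitely often.*

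**Proof.** See the Appendix.

Signed deviations work because every rival of the commitment type is strategic, and so is subject to incentive constraints. A second commitment type is not.

**Proposition VI.1.** *In the consultant's game, take an admissible $\lambda>2$ for which (5) holds, and replace his payoff by $u^1(a,b)=1_{\{b=B\}}$. Add a type committed to $L$, and apply (3) to beliefs over the three types. For every full-support prior, there are equilibria with $\limsup_{\delta\to1}w<1=v$.*

**Proof.** See the Appendix.

## VII. Conclusion

With one commitment type, the commitment payoff bound does not require the short-lived players to learn. It suffices that honest play reinforces a high reputation and that some signed action raises a low one. Every admissible degree of overreaction meets these conditions, but beyond $\lambda=2$ the worst-case loss becomes of order $\sqrt{1-\delta}$. We have not settled the equality cases in Assumption IV.1 or the exact order at $\lambda=2$. The corresponding characterization for several commitment types also remains open.

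## Appendix

### A. Preliminary Estimates

We abbreviate $f(\mu,\Lambda_\alpha(s))$ to $f$, and put $z=f_\Lambda(\mu,1)(\alpha-m)$. The norms $\|z\|$ and $\|\alpha-m\|$ are uniformly comparable. Uniformly in $\mu$, $\alpha$ and $m+y\in\Gamma$,
$$E_{m+y}f=-\langle z,y\rangle-\tfrac12k(\mu)\|z\|^2+O\big(\|z\|^2(\|z\|+\|y\|)\big). \tag{9}$$
To see this, let $d=\rho_\alpha/\rho_m-1$. Then $\Lambda_\alpha=1/(1+d)$, and Taylor's formula gives
$$f=-f_\Lambda d+(f_\Lambda+\tfrac12f_{\Lambda\Lambda})d^2+O(|d|^3),$$
with derivatives taken at $(\mu,1)$. Sum this against $\rho_m+\rho_y$ and use $E_md=0$.

Since $E_md=0$, the minimum of $d$ is at most a negative constant times $\|z\|$. As $f_\Lambda$ is bounded above and away from zero, there is $c_0>0$ with
$$\max_s|f|\le C\|z\|,\qquad E_m(f^+)^2\ge c_0\|z\|^2. \tag{10}$$

Let $\phi_j(t)=\int_0^te^{ju}\,du$, which is nondecreasing in $j$. For $|t|\le M$,
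$$|\phi_j(t)-t|\le C|j|t^2\quad(|j|\le1),\qquad \phi_j(t)\ge t+\tfrac j2(t^+)^2\quad(j\ge0). \tag{11}$$

Finally, suppose that $\psi'$ is positive, continuous and piecewise $C^1$, with $(\log\psi')'\ge j$ on $[\ell-M,\ell+M]$. Integration gives
$$\Delta\psi\ge\psi'(\ell)\,\phi_j(f). \tag{12}$$
If $(\log\psi')'\le j$ on that interval, the reverse inequality holds.

### B. Proof of Theorems IV.1 and V.1

Fix $\eta>0$. Put $K'=K+\eta$ if $K\ge0$, and $K'=0$ if $K<0$. In both cases $K'>K$. Let
$$T=\frac{K'(J+\eta)}{2\eta},\qquad c=\frac{K'(J+\eta)^2}{2}.$$
Let $\bar U>0$ bound $|U(\gamma,\beta)|$ for $\gamma\in\Gamma$. All pairs $(\alpha,\beta)$ below are consistent at $\ell$, and constants may depend on $\eta$.

*Step 1: low beliefs.* We find $R,\theta_1>0$ such that, for $\ell\le-R$ and $\theta\ge\theta_1$, some $\gamma\in\Gamma^+(\alpha)$ satisfies
$$U(\gamma,\beta)+\theta E_\gamma f\ge v-c/\theta. \tag{13}$$

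Choose $r>0$ small and $R$ large, so that the following hold whenever $\|\alpha-m\|<r$.

- At any belief, every $\beta(s)$ is supported on $BR(m)$. This is possible by (2).
- We have $\alpha(m)>0$ and $m-Tz\in\Gamma$. This vector vanishes off the support of $\alpha$, so it lies in $\Gamma^+(\alpha)$.
- For $\ell\le-R$ and $y\in\{0,-Tz\}$, we have $E_{m+y}f\ge-\langle z,y\rangle-K'\|z\|^2/2$. This is possible by (9).

Consider such an $\alpha$. If $\theta\|z\|\le J+\eta$, then $\gamma=m$ gives at least $v-\theta K'\|z\|^2/2\ge v-c/\theta$. Otherwise take $\gamma=m-Tz$. Then $U(\gamma,\beta)\ge v-TJ\|z\|$, while
$$\theta E_\gamma f\ge\theta\|z\|^2\Big(T-\frac{K'}2\Big)=\theta\|z\|^2\frac{K'J}{2\eta}\ge TJ\|z\|.$$
So (13) holds in both cases.

Now let $\|\hat\alpha-m\|\ge r$. Choose $\gamma\in\Gamma^+(\hat\alpha)$ with $E_\gamma f(0,\Lambda_{\hat\alpha})>0$. Every $\alpha$ near $\hat\alpha$ has support containing that of $\hat\alpha$, so $\gamma\in\Gamma^+(\alpha)$. By continuity and compactness, after enlarging $R$, there is $d>0$ such that whenever $\ell\le-R$ and $\|\alpha-m\|\ge r$, some $\gamma\in\Gamma^+(\alpha)$ has $E_\gamma f\ge d$. This gives (13) with $\theta_1=2\bar U/d$.

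*Step 2: other beliefs.* By (9), $E_mf\ge-C\|z\|^2$. Hence, by (10) and (11), a sufficiently large $j_1$ satisfies
$$E_m\phi_{j_1}(f)\ge\|\alpha-m\|^2\qquad\text{for all }\mu,\alpha. \tag{14}$$

For $\mu$ near $1$, $E_mf$ is at least a positive constant times $\|z\|^2$. Near $m$ this follows from (9) and $k(1)<0$. Elsewhere it follows from $D_1>0$ and compactness. By (10) and (11), we can enlarge $R$ and choose $j_2>0$ so that
$$E_m\phi_{-j_2}(f)\ge0\qquad\text{for all }\ell\ge R\text{ and all }\alpha. \tag{15}$$
We also take $R$ so large that every $\beta(s)$ is supported on $BR(m)$ when $\ell\ge R$.

*Step 3: a potential.* Define a $C^1$ function $\psi$ by $\psi(+\infty)=0$, by $\psi'=1$ on $(-\infty,-R-M]$, and by
$$(\log\psi')'=j_1\ \text{ on }(-R-M,R+M),\qquad(\log\psi')'=-j_2\ \text{ on }(R+M,\infty).$$
Then $\psi'\ge1$ on $(-\infty,R]$, and
$$0<-\psi(\ell)\le\log(1/\mu)+C. \tag{16}$$
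Let $\theta_0=\max\{\theta_1,2\bar U/r^2\}$. We claim that for every $\ell$ and every $\theta\ge\theta_0$, some $\gamma\in\Gamma^+(\alpha)$ satisfies
$$U(\gamma,\beta)+\theta E_\gamma\Delta\psi\ge v-c/\theta. \tag{17}$$

- If $\ell\le-R$, use (12) with $j=0$, and (13) with $\theta\psi'(\ell)$ in place of $\theta$.
- If $|\ell|\le R$, take $\gamma=m$. By (12) and (14), $E_m\Delta\psi\ge\|\alpha-m\|^2$. Either $\|\alpha-m\|<r$ and $U(m,\beta)\ge v$, or $\theta E_m\Delta\psi\ge2\bar U$.
- If $\ell\ge R$, take $\gamma=m$. Then $U(m,\beta)\ge v$, and $E_m\Delta\psi\ge0$ by (12) and (15).

*Step 4: comparison.* If $K<0$, then $c=0$, and $F=v+\varepsilon\theta_0\psi\le v$ satisfies (7). Lemma III.2 and (16) give $w\ge v-Cx$ for $\delta\ge1/2$.

If $K\ge0$, put
$$F(\ell)=\max_{\theta\ge\theta_0}\Big\{v+\varepsilon\theta\psi(\ell)-\frac c{2\theta}\Big\}.$$
The maximizer is $\theta=\max\{\theta_0,\sqrt{c/(2\varepsilon|\psi(\ell)|)}\}$. For this $\theta$ we have $F(\ell)\le v-c/\theta$ and $\Delta F\ge\varepsilon\theta\Delta\psi$. Thus (17) implies (7). For small $x$ the maximizer at $\ell_0$ exceeds $\theta_0$, so
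$$w\ge F(\ell_0)=v-(J+\eta)\sqrt{(K+\eta)\,\varepsilon|\psi(\ell_0)|}.$$
By (16), this is at least $v-C\sqrt x$. Also $\varepsilon|\psi(\ell_0)|\le(1+o(1))x$ as $\mu_0,x\to0$. Since $\eta$ is arbitrary, the asymptotic bound follows.

When $x$ is bounded away from zero, the bounds $v-Cx$ and $v-C\sqrt x$ hold for large $C$ because payoffs are bounded. This completes both proofs. ∎

### C. Proof of Theorem IV.2

If $k(1)>0$, then $D_1<0$ near $m$ by (9). So fix $\alpha\ne m$ with $D_0(\alpha)<0$ or $D_1(\alpha)<0$, and let $\delta\ge1/2$.

Take $\mathbb A^2=\{b_0,b_1,b_2,b_3\}$, with $u^2(a,b_0)=0$ and $u^2(a,b_i)=1_{\{a=m\}}-\tau$ for $i\ge1$. For $\tau<1$ we have $BR(m)=\{b_1,b_2,b_3\}$. A level $\bar\ell$ is specified below. We choose $\tau$ so close to $1$ that, when $\alpha$ is expected and $\ell\le\bar\ell+M$, the only best reply after every signal is $b_0$.

Let $u^1(a,b_2)=v$ and $u^1(a,b_3)=\bar v>v$ for all $a$. Any promised payoff in $[v,\bar v]$ can be delivered at any belief by a *terminal phase*. In it the normal type always plays $m$, and Player 2 uses a fixed mixture of $b_2$ and $b_3$.

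In each case below, the normal type plays $\alpha$ until a promise $W_t$ first reaches $[v,\infty)$, and then the terminal phase starts. We check that the promises are bounded and satisfy the Bellman equation, with $\alpha$ supported on maximizers. They are then the optimal payoffs, and the profile is an equilibrium.

*Case 1: $D_0(\alpha)<0$.* Let $\xi=f(0,\Lambda_\alpha)$. For small $\eta>0$, and then small $j>0$,
$$\omega:=\max_{\gamma\in\Gamma^+(\alpha)}E_\gamma e^{j(\xi+\eta)}\le1.$$
Linear programming duality gives multipliers $\sigma(s)\ge0$ for the constraints $\rho_\gamma(s)\ge0$ such that $E_a[e^{j(\xi+\eta)}+\sigma]\le\omega$ for all $a$, with equality on the support of $\alpha$. Put $\zeta=e^{j(\xi+\eta)}+\sigma+1-\omega$. Then $\zeta\ge e^{j(\xi+\eta)}$ and $E_a\zeta\le1$, with $E_a\zeta=1$ on that support.

Choose $\bar\ell$ so that $f\le\xi+\eta$ for $\ell\le\bar\ell$. Set $u^1(a,b_0)=0$, $u^1(a,b_1)=v=1$ and $\bar v=2\max\zeta$. For $\ell_0<\bar\ell$, define
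$$W_0=e^{j(\ell_0-\bar\ell)},\qquad W_{t+1}=W_t\,\zeta(s_t)/\delta.$$
By induction, $W_t\ge e^{j(\ell_t-\bar\ell)}$ before the terminal phase. Thus $\ell_t<\bar\ell$ and $b_0$ is played. Action $a$ yields $\delta E_aW_{t+1}=W_tE_a\zeta\le W_t$, with equality on the support of $\alpha$. All promises lie in $[0,\bar v]$. The equilibrium payoff is $W_0<1$, independently of $\delta$.

*Case 2: $D_1(\alpha)<0$.* Let $\xi=f(1,\Lambda_\alpha)$, $v=-E_m\xi>0$ and $\bar v=2v+3M$. Set
$$u^1(a,b_1)=-E_a\xi,\qquad u^1(a,b_0)=-E_a\xi-2M.$$
Choose $\bar\ell$ so that $f\le\xi+v/2$ for $\ell\ge\bar\ell$. Before the terminal phase, Player 2 plays $b_0$ if it is a best reply, and $b_1$ otherwise. His action is thus a function of the public signals. Define
$$W_0=\tfrac v2+\varepsilon(\ell_0-\bar\ell)^+,\qquad W_{t+1}=W_t+\varepsilon\big(W_t+\xi(s_t)+2M1_{\{b_t=b_0\}}\big),$$
and take $\delta$ so large that $W_0<v$. Every action $a$ satisfies $(1-\delta)U(a,\beta)+\delta E_aW_{t+1}=W_t$.

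We claim that $W_t\ge v/2+\varepsilon(\ell_t-\bar\ell)^+$ until the terminal phase. If $\ell_t>\bar\ell+M$, the left side changes by at least $\varepsilon(v/2+\xi)\ge\varepsilon f$, which is the change in the right side. Otherwise $b_0$ is played, and the left side rises by at least $\varepsilon M$. This proves the claim, so all promises lie in $[v/2,\bar v]$. The equilibrium payoff $W_0$ tends to $v/2$ as $\delta\to1$. ∎

### D. Proof of Theorem IV.3

By (8), $E_{\gamma^m}f$ is the relative entropy $\mathrm{KL}(\rho_{\gamma^m}\|\rho_{\gamma^n})$, which is positive for $\alpha\ne m$. At $\mu=0$ this gives $D_0>0$. At $\mu=1$ we have $\gamma^m=m$, so $D_1>0$. Differentiating (4) gives
$$k(\mu)=\big(\lambda-2+2(1-\lambda)\mu\big)/\lambda.$$
Hence $k(1)=-1$ and $k(0)=1-2/\lambda$. The lower bound now follows from Theorem IV.1.

For the upper bound, let $\pi=\mu m+(1-\mu)\alpha$ and $t=\mu\|\alpha-m\|$. Rule (3) multiplies $1-\mu$ by $1-\lambda+\lambda\rho_\alpha/\rho_\pi$. If $\lambda\ge1$, take $\gamma=\gamma^n$. The factor is then $\rho_\gamma/\rho_\pi$, with $\gamma-\pi=\lambda\mu(\alpha-m)$. If $\lambda<1$, take $\gamma=\alpha$. The logarithm of the factor is then at least $\lambda\log(\rho_\alpha/\rho_\pi)$. In both cases $\gamma\in\Gamma^-(\alpha)$, and Pinsker's inequality gives $E_\gamma\Delta\log(1-\mu)\ge c_0t^2$ for some $c_0>0$.

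The updated belief is at most $e^M\mu$, so the belief $\nu$ in (2) is within $Ct$ of $\alpha^s$. Since $u^1(\nu,\beta(s))\le v^S$,
$$U(\alpha,\beta)=\sum_s\rho_\alpha(s)u^1(\alpha^s,\beta(s))\le v^S+Ct.$$
As $\|\gamma-\alpha\|\le Ct$, the same bound holds for $U(\gamma,\beta)$ with a larger $C$. There is therefore $C_1$ such that, for all $\theta>0$,
$$U(\gamma,\beta)-\theta E_\gamma\Delta\log(1-\mu)\le v^S+Ct-\theta c_0t^2\le v^S+C_1/\theta.$$
Apply the second part of Lemma III.2 to $F=v^S+C_1/\theta-\varepsilon\theta\log(1-\mu)$, and optimize over $\theta$. ∎

### E. Proof of Theorem V.2

Theorem V.1 gives the lower bound on $w$, so we prove the upper bound. Here $K=1-2/\lambda>0$ and $J>0$. Fix $0<\eta<\min\{J,K\}$ and put $c=(K-\eta)(J-\eta)^2/2$. Let $\alpha^*$ attain $J$, and let $y^*=(\alpha^*-m)/\|\alpha^*-m\|$.

By Assumption V.1(ii), the sum $\sum_a\gamma(a)\rho_a(s)[u^1(a,b^*)-u^1(a,b)]$ is positive for $b\ne b^*$ when $\gamma=m$. It is therefore positive for $\gamma$ near $m$. Thus, for all small $t\ge0$ and all $\beta$,
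$$U(m-ty^*,\beta)\le v-tJ. \tag{18}$$
For such $t$, we also have $m-ty^*\in\Gamma^-(\alpha)$ whenever $\alpha(m)>0$.

*Step 1: low beliefs.* We find $R,j,\theta_0>0$ such that, for $\ell\le-R$, every consistent $(\alpha,\beta)$ and every $\theta>0$, some $\gamma\in\Gamma^-(\alpha)$ satisfies
$$U(\gamma,\beta)+\theta E_\gamma\phi_j(f)\le v-\frac c{\max\{\theta,\theta_0\}}. \tag{19}$$

By (9)–(11), we can choose $t,r,j>0$ small and $R$ large with the following property. If $\|\alpha-m\|<r$ and $\ell\le-R$, then $\alpha(m)>0$ and
$$E_{m+y}\phi_j(f)\le-\langle z,y\rangle-\tfrac12(K-\eta)\|z\|^2\qquad\text{for }y\in\{0,-ty^*\}.$$
Consider such an $\alpha$. If $\theta\|z\|\ge J-\eta$, then $\gamma=m$ makes the left side of (19) at most $v-c/\theta$. Otherwise $\gamma=m-ty^*$ makes it at most $v-tJ+\theta t\|z\|\le v-t\eta$.

Next let $\|\hat\alpha-m\|\ge r$, and consider $(\mu,\alpha)$ near $(0,\hat\alpha)$.

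- Suppose that $b^*$ is a best reply to some $\hat\alpha^s$. Take $\gamma=m-t'y^*$ with $t'>0$ small. By Assumption V.1(iii), $\gamma\in\Gamma^-(\alpha)$ and $E_\gamma f<0$. By (18), $U(\gamma,\beta)\le v-t'J$.
- Suppose that it is not. Then $b^*$ is never a best reply in a neighborhood of $(0,\hat\alpha)$. Take $\gamma=\alpha$. Assumption V.1(ii) bounds $U(\gamma,\beta)$ strictly below $v$. Jensen's inequality gives $E_{\hat\alpha}\log(1+\lambda(\Lambda_{\hat\alpha}-1))<0$, so $E_\gamma f<0$ nearby.

By compactness, after enlarging $R$, there is $d>0$ such that these choices give $U(\gamma,\beta)\le v-d$ and $E_\gamma f\le-d$ whenever $\|\alpha-m\|\ge r$ and $\ell\le-R$. Decrease $j$ so that $E_\gamma\phi_j(f)\le0$ for these choices. Decreasing $j$ preserves the earlier estimates. Thus (19) holds with $\theta_0=c/\min\{d,t\eta\}$.

*Step 2: arbitrary beliefs.* Take $\gamma=\gamma^n\in\Gamma^-(\alpha)$. By (8), $E_\gamma f=-\mathrm{KL}(\rho_{\gamma^n}\|\rho_{\gamma^m})$. By Pinsker's inequality, (10) and (11), after decreasing $j$ again, $E_\gamma\phi_j(f)\le-c_0\|\alpha-m\|^2$ for some $c_0>0$. Also $U(m,\beta)\le v$ and $\|\gamma-m\|\le\lambda\|\alpha-m\|$, so $U(\gamma,\beta)\le v+C\|\alpha-m\|$. Hence there is $C_1>0$ such that, for all $\ell$ and all $\theta>0$,
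$$U(\gamma,\beta)+\theta E_\gamma\phi_j(f)\le v+C_1/\theta. \tag{20}$$

*Step 3: comparison.* Write $n=-R-\ell$ and $n_0=-R-\ell_0$, which is positive for small $\mu_0$. For $n\ge0$, let
$$G(n)=\sqrt{2c\big(n+\tfrac1{2j}\big)}.$$
Then $GG'=c$ and $0\le-(\log G')'\le j$. Define $g$ by $g(0)=-C_1/G'(0)$ and
$$g'(n)=\begin{cases}G'(0),&n\le0,\\ G'(n),&0\le n\le n_0,\\ G'(n_0)e^{-j(n-n_0)},&n\ge n_0.\end{cases}$$
Put $F(\ell)=v-\sqrt\varepsilon\,g(-R-\ell)$. This function is increasing and bounded below, and $(\log F')'\le j$. By the reverse form of (12),
$$\varepsilon^{-1}\Delta F\le\theta\,\phi_j(f),\qquad\text{where }\theta=g'(n)/\sqrt\varepsilon.$$

If $n\le0$, then $F(\ell)\ge v+C_1/\theta$, and (20) gives the reverse of (7).

If $n\ge0$, then $0<g'\le G'$ and $g\le G$. Hence $gg'\le c$, that is, $\sqrt\varepsilon\,g(n)\le c/\theta$. Moreover,
$$\sqrt\varepsilon\,\sup g\le\sqrt\varepsilon\,\big(G(n_0)+G'(0)/j\big)\le c/\theta_0$$
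when $x$ is small. Thus $F(\ell)\ge v-c/\max\{\theta,\theta_0\}$, and (19) gives the reverse of (7).

Lemma III.2 now yields
$$w\le F(\ell_0)=v-\sqrt\varepsilon\,\big(G(n_0)-G(0)-C_1/G'(0)\big)=v-\big(\sqrt{2c}+o(1)\big)\sqrt x.$$
Since $\sqrt{2c}\to J\sqrt K$ as $\eta\to0$, the theorem follows. ∎

### F. Proof of Theorem VI.1

By (5), (9), $K>0$ and compactness, $E_mf$ is at most a negative constant times $\|z\|^2$ when $\mu$ is small. By (10) and (11), there are $j>0$ and $\ell^*<0$ such that $E_me^{jf}\le1$ for all $\alpha$ and all $\ell\le\ell^*$.

Let $P_m$ be the law of play under the commitment type. Under $P_m$, the process $e^{j\ell_t}$, stopped when $\ell_t$ first exceeds $\ell^*$, is a nonnegative supermartingale. The event $Z=\{\ell_t\le\ell^*\text{ for all }t\}$ therefore satisfies
$$P_m(Z)\ge1-e^{j(\ell_0-\ell^*)}. \tag{21}$$
In particular, $P_m(Z)\ge1-C\mu_0^{\,j}$ for a suitable $C$.

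Carry out Step 3 of the preceding proof with $\ell^*$ in place of $\ell_0$. We may take $\ell^*$ so low that $g(-R-\ell^*)>0$. For $\delta$ close to $1$, the resulting increasing function $F$ bounds $w(h)$ from above, whatever the prior. Hence there is $d=d(\delta)>0$ with
$$w(h)\le v-d\qquad\text{whenever }\ell(h)\le\ell^*. \tag{22}$$

Suppose that $Z\cap\{b_t=b^*\text{ for all }t\ge T\}$ has positive $P_m$-probability for some $T$. By Lévy's zero–one law, there are histories at dates after $T$ at which its conditional probability is arbitrarily close to $1$. These histories have $\ell(h)\le\ell^*$. From them, the normal type obtains a payoff arbitrarily close to $v$ by always playing $m$. This contradicts (22). Thus, almost surely on $Z$, $b_t\ne b^*$ infinitely often. ∎

### G. Proof of Proposition VI.1

Let the normal type always play $H$, and let $q_t$ be the total belief in the two types who play $H$. Summing (3) over these types gives
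$$q_{t+1}=(1-\lambda)q_t+\lambda\frac{q_t\Lambda}{q_t\Lambda+1-q_t},\qquad\Lambda=\frac{\rho_H(s_t)}{\rho_L(s_t)}.$$
The supervisor best responds by giving the bonus exactly when $q_{t+1}\ge1/2$.

The right side is increasing in $\Lambda$, and its derivative in $q_t$ is at least $1-\lambda+\lambda\kappa>0$. Replacing any bad signal by a good one therefore never removes a bonus. Since effort is costless, always playing $H$ is optimal, and the profile is an equilibrium.

The log-odds of $q_t$ follow (1) with $m=H$ and $\alpha_t=L$. Each bad signal lowers them by at least a fixed amount. By (21), there is $T$, depending on the prior but not on $\delta$, such that after $T$ initial bad signals, $q_t$ stays below $1/2$ forever with probability at least $1/2$. Hence $w\le1-\frac12\delta^T(1-p)^T$. ∎
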